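# On the Entropy Growth of Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Base language models gain entropy as they generate, and the adjustments that stop this growth cost diversity. Existing explanations assume that a model reacts to its own mistakes with high entropy. We derive the growth from the text distribution and find its rate. Suppose that human text is a mixture of styles with constant entropy rates, and that every style also occurs at higher temperatures. We prove that every model then obeys a balance law: its error, measured in symmetrized KL divergence on its own generations, is at most its overconfidence plus the growth of entropy per unit of log length. For log-linear styles the law is an equality, up to a vanishing remainder. Thus an imperfect model that is calibrated over short horizons must gain entropy, and a stable one must be overconfident by the size of its error. For mixtures of Markov chains, our condition on the text is also necessary. Finally, we study text with arbitrary dependence on its context and a document-specific temperature. If the output layer stays slightly short of the true logits, the exact minimizer of the teacher forcing loss is calibrated in every context, yet its generations converge to uniform noise almost surely.

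## 1 Introduction

A language model learns to continue human text and is then asked to continue its own. Braverman et al. (2020) observed that its entropy per step rises when it does so. A model is *entropy calibrated* when the entropy of its generations equals its log loss on human text, so this rise is a failure of calibration. Anonymous (n.d.), later published in revised form as Cao et al. (2025), found that base models of very different sizes drift upward at similar rates. They also found that temperature changes the slope of the drift, and that large instruction-tuned models have too little entropy.

These observations leave two questions. Why does the entropy go up, when an error could just as well lead somewhere more predictable? And can an imperfect model be stable while remaining calibrated about what comes next?

We answer both from the premise that writers differ in how predictable they are. A good predictor estimates this from the context, and so it reads its own errors as evidence of a less predictable writer.

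For a small example, suppose that each position has a correct bit, chosen by a fair coin. A writer produces that bit with a probability that is drawn uniformly from $[0,1]$ once per document. If $N$ of the first $t$ bits are correct, the next one is correct with probability $(1+x_t)/2$, where $x_t=(2N-t)/(t+2)$. Consider a model that can check past bits, but whose guess at the current correct bit is wrong with probability $\epsilon$, independently at each step. Its optimal prediction has bias $(1-2\epsilon)x_t$ toward its guess. A sample from that prediction has bias only $(1-2\epsilon)^2x_t$ toward the correct bit. During generation, therefore,

$$\mathbb E[x_T\mid x_n]=x_n\prod_{t=n}^{T-1}\Big(1-\frac{4\epsilon(1-\epsilon)}{t+3}\Big)\approx x_n\,(n/T)^{4\epsilon(1-\epsilon)}.$$

The model is calibrated at every step, and still it forgets how to write. It never reaches an unfamiliar state, since $N$ is uniform on $\{0,\dots,t\}$ in human text. We show that this behavior is general.

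**Every model obeys a balance law.** When the styles in human text are closed under raising the temperature, Theorem 4.1 shows that

$$\frac{d\,(\text{entropy})}{d\log t}+\text{overconfidence}\;\ge\;\text{symmetrized KL error}, \tag{1}$$

in integrated form and with an explicit remainder. Nothing is assumed about the model or the sampler. The law has two consequences:

(a) A model that is calibrated over short horizons turns its error into entropy. Different errors cannot cancel.

(b) A model whose entropy stays at the human level is overconfident, on average by at least its error.

**The condition on the text is the right one.** For mixtures of Markov chains, closure under heating is equivalent to the law. It is also equivalent to the statement that no model can stay both calibrated and wrong forever (Theorem 4.3).

**Teacher forcing selects entropy growth.** We consider an arbitrary bounded logit function, used at a temperature that varies between documents. Here a version of the law holds with equality along individual generations (Theorem 5.1). Minimizing log loss sets the overconfidence to zero. A persistent error in the output layer, however small, then drives almost every generation to uniform noise (Theorem 5.2).

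## 2 Related Work

**Entropy in generated text.** Braverman et al. (2020) bound miscalibration from above in terms of KL divergence, which leaves its sign open. Anonymous (n.d.), following Hewitt et al. (2022), suggest that models sample invalid tokens and have high entropy afterward. Cao et al. (2025) quantify this in a model where a rare token is postulated to trigger a high-entropy state. We prove a lower bound for all models, with no postulate about how they respond to errors. Our assumptions draw on entropy rate constancy (Genzel & Charniak, 2002) and on the Zipf model of next-token distributions used by Basu et al. (2021).

**Calibration methods.** Global temperature scaling (Braverman et al., 2020) and future entropy scaling (Anonymous, n.d.; Cao et al., 2025) calibrate a whole generation without raising log loss. Ahmed & Singh (2026) and Uffenheimer & Weinstein (2026) calibrate a short lookahead statistic. The latter authors ask when such local calibration transfers to full sequences. Corollary 4.2 gives an obstruction to transfer for a related local notion, entropy calibration over the next $k$ tokens.

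**Learning from one's own output.** Xie et al. (2022) describe in-context learning as inference of a latent variable. Ortega et al. (2021) explain how a sequence model can mistake its own actions for evidence about that variable. Chen et al. (2021) observe that buggy prompts elicit worse code. This mechanism is the one at work here, and our contribution is to determine its sign, its rate and its scope. The opening example behaves like Friedman's urn (Freedman, 1965). Misspecified Bayesian learning is studied by Berk (1966) and, with feedback, by Esponda et al. (2021). The softmax bottleneck is due to Yang et al. (2018), and Finlayson et al. (2024) connect it to sampling errors.

**Techniques.** Fitting a temperature makes expected loss match observed loss (Grünwald, 1999; Braverman et al., 2020). Lemma A.1 is a Bayesian form of this fact for individual sequences. The converse adapts the flow invariance argument of Bony (1969) and Brezis (1970). The law resembles Boltzmann's $H$-theorem. It differs from the entropy production of Sagawa (2026), which measures asymmetry under time reversal.

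## 3 Preliminaries

Let $V$ be a finite vocabulary with $|V|\ge2$. A language model assigns a strictly positive next-token distribution to every string. We write $p^*$ for human text and $\hat p$ for the model, including any sampling adjustment. For distributions on a finite set, $\mathrm{CE}(P,Q)=-\sum P\log Q$ and $H(P)=\mathrm{CE}(P,P)$.

The prompt $X$ consists of the first $n\ge1$ tokens of a human document. Let $Y$ and $\hat Y$ be the human and model continuations up to total length $T$. The entropy calibration error and the excess log loss are

$$\mathrm{EntCE}=\mathbb E[-\log\hat p(Y\mid X)]-H(\hat Y\mid X),\qquad D=\mathbb E[-\log\hat p(Y\mid X)]-H(Y\mid X).$$

We also need local versions. Fix a horizon $k\ge1$. For a string $z$, let $P_z$ and $Q_z$ be the laws of the next $k$ tokens under $p^*$ and $\hat p$. Define

$$\begin{aligned}
H^*(z)&=\tfrac1kH(P_z), & \mathcal E(z)&=\tfrac1k\big[\mathrm{CE}(P_z,Q_z)-H(Q_z)\big],\\
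\hat H(z)&=\tfrac1kH(Q_z), & J(z)&=\tfrac1k\big[\mathrm{KL}(P_z\|Q_z)+\mathrm{KL}(Q_z\|P_z)\big].
\end{aligned}$$

The *overconfidence* $\mathcal E(z)$ is the per-token calibration error for the prompt $z$. The *error* $J(z)$ vanishes only if $Q_z=P_z$. Expanding the definitions gives

$$\tfrac1k\mathrm{CE}(Q_z,P_z)=H^*(z)+J(z)-\mathcal E(z),\qquad \hat H(z)\ge H^*(z)-\mathcal E(z). \tag{2}$$

So the output of a calibrated model is more surprising under $p^*$ than human text is, by exactly $J(z)$.

Let $Z_t$ be the prompt followed by $t-n$ generated tokens. A subscript denotes an average over generations, as in $J_t=\mathbb E J(Z_t)$.

**Definition 3.1.** A mixture of *styles* $p^*=\int p_\theta\,\pi(d\theta)$ is *heatable* if there are entropy rates $h(\theta)\ge0$, constants $C\ge0$ and $\sigma>0$, and numbers $0\le r_t=o(t)$ such that the following hold for all $\theta$, all $t\ge1$ and all $0\le\delta\le\frac12$.

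- **(S1) Constant entropy rate.** After any string, the next $t$ tokens under $p_\theta$ have entropy at least $t\,h(\theta)-C$.
- **(S2) Concentration.** $\log\sum_{y\in V^t}p_\theta(y)^{1-\delta}\le\delta t\,h(\theta)+\sigma^2\delta^2t+C$.
- **(H) Hotter writers exist.** For every $y\in V^t$,
$$p^*(y)\ge e^{-r_t}\,\frac{p_\theta(y)^{1-\delta}}{\sum_{y'\in V^t}p_\theta(y')^{1-\delta}}.$$

We write $\bar h=\int h\,d\pi$ for the entropy rate of human text, and set

$$\varepsilon_t=\min_{0<\delta\le1/2}\Big(\sigma^2\delta+\frac{r_t+C+1}{\delta t}\Big)=O\Big(\sqrt{(r_t+1)/t}\Big).$$

The appendix verifies the following examples.

(a) A *ranked* style orders the vocabulary by an arbitrary function of the context, and then draws a rank from a fixed distribution $q_\theta$. Such styles satisfy (S1) and (S2) with $C=0$ and with $\sigma$ depending only on $|V|$. We always use these constants for them.

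(b) A *log-linear source* mixes ranked styles that share one ranking function. Here $q_\theta=\mathrm{softmax}(\theta)$, the parameter ranges over a convex cone, and $p^*(y)\ge e^{-r_t}p_\theta(y)$ for all $\theta$ and $y\in V^t$, with $r_t=o(t)$. Such a source is heatable. A Zipf law with an exponentially distributed exponent is an example, with $r_t=O(\log(t|V|))$.

(c) A mixture of Markov chains of fixed order, with transition probabilities bounded below, is heatable whenever its support is closed under heating. Section 4.2 gives the precise meaning.

## 4 Entropy Growth in Language Models

### 4.1 The balance law

Let $T-n$ be a nonnegative multiple of $k$. Sums over $t$ run through $n,n+k,\dots,T-k$. The weights $w_t=k/(t+k)$ measure log length:

$$\log\frac{T+k}{n+k}\le\sum_tw_t\le\log\frac Tn .$$

**Theorem 4.1.** *If $p^*$ is heatable, then every model $\hat p$ satisfies*

$$H^*_T-\bar h\;\ge\;\sum_tw_t\,(J_t-\mathcal E_t)-\eta, \tag{3}$$

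*where*

$$\eta=\frac Cn+\frac Ck+2\sup_{t\ge n}\varepsilon_t+\sum_tw_t\Big(\varepsilon_t+\frac Ck\Big).$$

*If $p^*$ is log-linear and $k=1$, then for a constant $K$ depending only on $|V|$,*

$$\Big|H^*_T-\bar h-\sum_{t=n}^{T-1}\frac{J_t-\mathcal E_t}{t+1}\Big|\le K\eta. \tag{4}$$

If $r_t=O(t^{1-2a})$ with $0<a\le\frac12$, then $\eta\le O(n^{-a})+\frac Ck(1+\log\frac Tn)$. For ranked styles the remainder is therefore small for all $T$ at once, already at $k=1$. For other styles the horizon should be long enough that $C/k$ is below the error.

The proof has two steps. First, (H) forces $p^*$ to predict at least as much entropy per token as the surprisal per token of the context. Otherwise a hotter style would explain the context better. Second, by (2), each generated block raises this running average by at least about $w_t(J_t-\mathcal E_t)$.

The law can be restated in terms of the model's own entropy and its overall calibration error.

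**Corollary 4.2.** *If $p^*$ is heatable, then every model satisfies*

$$(\hat H_T-\bar h)+\mathcal E_T+\sum_tw_t\,\mathcal E_t\;\ge\;\sum_tw_tJ_t-\eta \tag{5}$$

*and*

$$\frac{D-\mathrm{EntCE}}T\;\ge\;\sum_tw_t\Big[\Big(1-\frac{t+k}T\Big)J_t-\mathcal E_t\Big]-2\eta. \tag{6}$$

**Short-horizon calibration forces long-horizon miscalibration.** Suppose that $\mathcal E_t\le0$ and $J_t\ge J$ for all $t\le T$. Then (5) gives

$$\hat H_T\ge\bar h+J\log\frac{T+k}{n+k}-\eta .$$

By (4), the coefficient of $J$ cannot be improved. A larger calibrated model can flatten its entropy curve only by reducing its error.

**Stability forces overconfidence.** If $\hat H_T\le\bar h$, then by (5) the weighted overconfidence is at least the weighted error, up to $\eta$. Inequality (6) gives the corresponding statement for methods that achieve $\mathrm{EntCE}=0$, such as exact future entropy scaling. Whatever error they leave behind must be offset, over a long generation, by overconfidence at short horizons.

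**Entropy detects every kind of error.** Anonymous (n.d.) take as a premise that generation errors are reflected in entropy. For models with $\mathcal E_t\le0$, inequality (6) proves it. Excess loss on human text and miscalibration together bound a weighted sum of KL divergences, in both directions, on the model's own contexts.

### 4.2 The condition on the text is necessary

Let $\theta$ be a stationary Markov chain of order $\ell\ge1$ with positive transition probabilities, and let $\beta>0$. There is a chain $\theta^\beta$ of the same order whose sequence probabilities are proportional to $p_\theta(y)^\beta$, up to factors that are bounded uniformly in the length. This is global temperature scaling for infinite texts. A set of chains is *closed under heating* if it contains $\theta^\beta$ whenever it contains $\theta$ and $0<\beta<1$.

Call a model *self-calibrated* if

$$\lim_{k\to\infty}\limsup_{t\to\infty}\mathbb E|\mathcal E(Z_t)|=0 .$$

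Let $R_t$ be the KL divergence of the law of $Z_t$ from the law of the first $t$ human tokens. Call the model *persistently wrong* if $\liminf_tR_t/t>0$.

**Theorem 4.3.** *Let $p^*$ be any mixture of stationary Markov chains of order $\ell$ whose transition probabilities have a common positive lower bound. The following are equivalent.*

1. *The support of $\pi$ is closed under heating.*
2. *For some constant $C$ and some sequence $\varepsilon_t\to0$, inequality (3) holds for every model and all $n,k,T$.*
3. *For every $n$, no model is both self-calibrated and persistently wrong.*

The support can be any compact set, and the prior need not have a density. For the converse, we show that if heating leaves the support, then some chain $m$ is more surprising to its best-fitting style than that style expects. We then alternate between two calibrated chains whose average is a small step from that style toward $m$. The posterior converges to the style, so the errors persist with no further effect on the entropy.

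## 5 Teacher Forcing

We now drop (S1) and allow the next-token distribution to depend on the context in any way. Throughout this section $k=1$.

Let $g$ map each string $z$ to a logit vector $g(z)\in[0,B]^V$ whose largest and smallest entries differ by at least $b>0$. A writer draws an inverse temperature $\beta\in[0,1]$ once and then uses

$$p_\beta(\cdot\mid z)=\mathrm{softmax}(\beta\,g(z)).$$

The prior density of $\beta$ lies between two positive constants. It may put almost all of its mass near $1$. Let $p^*$ be the resulting mixture. Constants $K,c>0$ below depend only on $|V|$, $b$, $B$ and the prior.

Given the text $Z_t$, let $U_t$ be the posterior mean of $\beta^2$, and let $\nu_t$ be the posterior variance of $\beta$. A decrease in $U_t$ means that the text looks hotter.

**Theorem 5.1.** *Fix any model and any prompt of length $n$.*

*(a) For $0<\delta<1$, with probability at least $1-\delta$, the following holds for all $T\ge n$:*

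$$\Big|U_T-U_n+2\sum_{t=n}^{T-1}\nu_t\big(J(Z_t)-\mathcal E(Z_t)\big)\Big|\le K\sqrt{\frac{\log(2/\delta)}n}.$$

*(b) If $\mathcal E(z)\le0$ for every $z$, then almost surely either $\frac1T\sum_{t=n}^{T-1}J(Z_t)\to0$ or $\hat H(Z_t)\to\log|V|$.*

So a model that is never overconfident can avoid uniform noise only by reaching contexts in which it makes no error.

We next show that training produces such a model. Suppose that in context $z$ the model may output any logit vector in a nonempty closed set $\mathcal K_z$, where $\mathcal K_z$ is invariant under positive scaling and under adding constants. One example is an unrestricted network followed by a fixed linear output layer without bias, which is the softmax bottleneck. Another is a fixed logit function with a freely chosen temperature in each context. A *teacher forcing optimum* is a model in this class that minimizes the population log loss at every position.

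**Theorem 5.2.** *Suppose that the $\ell_\infty$ distance from $g(z)$ to $\mathcal K_z$ lies in $[\gamma,\gamma']$ for every $z$, where $\gamma>0$. A teacher forcing optimum exists, and every such optimum has the following properties.*

*(a) It is calibrated and accurate in every context. For all $z\in V^t$ with $t\ge1$,*

$$\mathcal E(z)=0,\qquad \mathrm{KL}(P_z\|Q_z)\le\tfrac12(\gamma'+K/t)^2 .$$

*(b) From every prompt, almost surely,*

$$\log|V|-\hat H(Z_t)=O\big(t^{-c\gamma^2}\big),$$

*where the implied constant may depend on the generation.*

For example, take any logit function $g_0$ satisfying the bounds above, with values in a proper subspace $\mathcal K$ that contains the constants. Choose a vector $e\ge0$ at distance $1$ from $\mathcal K$, and let the text have logits $g_0+\gamma e$ for a small $\gamma>0$. With $\mathcal K_z=\mathcal K$, the optimum has asymptotic excess loss at most $\gamma^2/2$ per token. Its entropy nevertheless tends to the largest possible value. This happens with infinite data and exact optimization.

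## 6 Conclusion

When text varies in temperature, a model's error has to appear as entropy growth or as overconfidence. Teacher forcing removes the overconfidence and leaves the growth. This gives a common account of drifting base models, overconfident stable models, and the effect of sampling parameters on the slope of the entropy curve.

We have not tested this account experimentally. Heatability is an assumption about how text continues after unusual prefixes, and Theorem 5.2 concerns exact population optima. The lower bound rests on one property of the source, stated in Lemma A.1: a surprising context is followed by a hard continuation. That property, and the slope predicted by (4), can be measured with a strong model standing in for $p^*$.

## References

K. Ahmed and S. Singh. Entropy-aligned decoding of LMs for better writing and reasoning. arXiv:2601.01714, 2026.

Anonymous. On the entropy calibration of language models. Manuscript under double-blind review, n.d.

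S. Basu, G. S. Ramachandran, N. S. Keskar, and L. R. Varshney. Mirostat: A neural text decoding algorithm that directly controls perplexity. *ICLR*, 2021.

R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37, 1966.

J.-M. Bony. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Annales de l'Institut Fourier*, 19, 1969.

M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, and Y. Zhang. Calibration, entropy rates, and memory in language models. *ICML*, 2020.

H. Brezis. On a characterization of flow-invariant sets. *Communications on Pure and Applied Mathematics*, 23, 1970.

S. Cao, G. Valiant, and P. Liang. On the entropy calibration of language models. *NeurIPS*, 2025. arXiv:2511.11966.

M. Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.

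I. Esponda, D. Pouzo, and Y. Yamamoto. Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory*, 195, 2021.

M. Finlayson, J. Hewitt, A. Koller, S. Swayamdipta, and A. Sabharwal. Closing the curious case of neural text degeneration. *ICLR*, 2024.

D. A. Freedman. Bernard Friedman's urn. *Annals of Mathematical Statistics*, 36, 1965.

D. Genzel and E. Charniak. Entropy rate constancy in text. *ACL*, 2002.

P. Grünwald. Viewing all models as "probabilistic". *COLT*, 1999.

J. Hewitt, C. Manning, and P. Liang. Truncation sampling as language model desmoothing. *Findings of EMNLP*, 2022.

P. A. Ortega et al. Shaking the foundations: Delusions in sequence models for interaction and control. arXiv:2110.10819, 2021.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

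T. Sagawa. Stochastic thermodynamics for autoregressive generative models: A non-Markovian perspective. arXiv:2604.07867, 2026.

Y. Uffenheimer and O. Weinstein. Efficient calibration via rejection sampling. arXiv:2612.33043, 2026.

S. M. Xie, A. Raghunathan, P. Liang, and T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.

Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.

## A Proofs

### A.1 The balance law

For $z\in V^t$, let $S(z)=-\frac1t\log p^*(z)$. Let $\mathbb E_z$ denote expectation under the posterior $\pi(d\theta)\,p_\theta(z)/p^*(z)$. The next two lemmas hold for every string, however it was produced.

**Lemma A.1.** *If $p^*$ is heatable, then every $z\in V^t$ with $t\ge1$ satisfies*

$$S(z)\le\mathbb E_zh(\theta)+\varepsilon_t\le H^*(z)+\frac Ck+\varepsilon_t .$$

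**Lemma A.2.** *If $p^*$ is log-linear and $k=1$, then also $H^*(z)\le S(z)+K\varepsilon_t$, where $K$ depends only on $|V|$.*

*Proof of Theorem 4.1.* Let $\mathcal H_t$ be the entropy of the first $t$ human tokens. Then

$$t\bar h-C\le\mathcal H_t\le t(\bar h+\varepsilon_t). \tag{7}$$

The lower bound follows from concavity of entropy and (S1) for the empty string. The upper bound is the first inequality of Lemma A.1, averaged over $z\sim p^*$.

Put $S_t=\mathbb ES(Z_t)$. By the chain rule and (2),

$$(t+k)S_{t+k}=tS_t+k\,(H^*_t+J_t-\mathcal E_t).$$

Equivalently, $S_{t+k}-S_t=w_t(H_t^*-S_t)+w_t(J_t-\mathcal E_t)$. Summing over $t$ gives the identity

$$H^*_T-\bar h-\sum_tw_t(J_t-\mathcal E_t)=(S_n-\bar h)+(H^*_T-S_T)+\sum_tw_t(H^*_t-S_t). \tag{8}$$

The prompt is human text, so $S_n=\mathcal H_n/n$, and (7) gives $-C/n\le S_n-\bar h\le\varepsilon_n$. Lemma A.1 gives $H^*_t-S_t\ge-\varepsilon_t-C/k$ for every $t$. This proves (3). In the log-linear case, Lemma A.2 bounds the same differences above by $K\varepsilon_t$, which proves (4). ∎

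For the estimate of $\eta$ stated after the theorem, note that when $0<a\le1$,

$$t^{-a}-(t+k)^{-a}=t^{-a}\big(1-(1-w_t)^a\big)\ge a\,w_tt^{-a}.$$

Hence $\sum_tw_tt^{-a}\le n^{-a}/a$.

*Proof of Corollary 4.2.* Inequality (5) follows from (3) and $\hat H_T\ge H^*_T-\mathcal E_T$.

The remainder $\eta$ is nondecreasing in $T$. So at each earlier block boundary $t$,

$$\hat H_t\ge\bar h-\eta-\mathcal E_t+\sum_{s<t}w_s(J_s-\mathcal E_s).$$

Multiply by $k$ and sum over $t<T$. Each index $s$ occurs in $(T-s-k)/k$ of the inner sums, and $k=w_s(s+k)$. Therefore

$$H(\hat Y\mid X)=k\sum_t\hat H_t\ge(T-n)\bar h-T\eta+\sum_sw_s\big[(T-s-k)J_s-T\mathcal E_s\big].$$

By (7), $H(Y\mid X)=\mathcal H_T-\mathcal H_n\le(T-n)\bar h+T\eta$. Since $D-\mathrm{EntCE}=H(\hat Y\mid X)-H(Y\mid X)$, subtracting gives (6). ∎

*Proof of Lemma A.1.* Let $u_\theta=\log\big(p^*(z)/p_\theta(z)\big)$. Conditions (H) and (S2) give

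$$\log p^*(z)\ge(1-\delta)\big(\log p^*(z)-u_\theta\big)-\delta t\,h(\theta)-\sigma^2\delta^2t-r_t-C .$$

Rearranging, and writing $u^+=\max(u,0)$,

$$S(z)\le h(\theta)+\sigma^2\delta+\frac{r_t+C+u_\theta^+}{\delta t}. \tag{9}$$

We have $\mathbb E_zu_\theta^+\le\mathbb E_ze^{u_\theta}=1$. Averaging (9) and minimizing over $\delta$ gives the first inequality.

The law $P_z$ is the posterior mixture of the laws of the next $k$ tokens under the styles. Concavity of entropy and (S1) give $kH^*(z)\ge k\,\mathbb E_zh(\theta)-C$, which is the second inequality. ∎

**Remark (a ceiling on the temperature).** Suppose that (H) holds only for styles with $h(\theta)<h_{\max}$. For the other styles, (9) is trivial once its left side is replaced by $\min(S(z),h_{\max})$. So Lemma A.1 holds with that replacement. The step from $t$ to $t+k$ in the proof of Theorem 4.1 therefore applies conditionally on any context with $S(z)\le h_{\max}$. In every other context, $H^*(z)\ge h_{\max}-C/k-\varepsilon_t$ already.

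**Ranked styles.** For a ranked style, every next-token distribution has entropy $h(\theta)=H(q_\theta)$, which gives (S1). Also

$$\sum_{y\in V^t}p_\theta(y)^\beta=\Big(\sum_iq_\theta(i)^\beta\Big)^t .$$

The function $\beta\mapsto\log\sum_iq(i)^\beta$ has value $0$ and derivative $-H(q)$ at $\beta=1$. Its second derivative is $\beta^{-2}\mathrm{Var}_{q'}(\log q')$, where $q'\propto q^\beta$. Set $\sigma^2=2\sup_q\mathrm{Var}_q(\log q)$, which is finite. Taylor's theorem gives

$$\log\sum_iq(i)^{1-\delta}\le\delta H(q)+\sigma^2\delta^2\qquad(|\delta|\le\tfrac12). \tag{10}$$

This proves (S2). In a log-linear source, the normalized power in (H) is the style $(1-\delta)\theta$, so (H) holds.

For the Zipf example, let $q_s(i)\propto i^{-s}$, where $s$ has density $e^{-s}$ on $[0,\infty)$. Put $s_t=\log_2(t|V|)$ and fix $y\in V^t$. Since $\partial_s\log q_s(i)\ge-\log|V|$, we have $p_{s'}(y)\ge p_s(y)/|V|$ for $s'\in[s,s+1/t]$. If $s\le s_t$, this interval has prior mass at least $e^{-s_t-1}/t$. If $s>s_t$, then $q_{s_t}(i)\ge i^{-s_t}/(1+1/t)\ge q_s(i)/(1+1/t)$, so $p_{s_t}(y)\ge p_s(y)/e$. Thus $r_t=s_t+2+\log(t|V|)$ suffices.

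*Proof of Lemma A.2.* By Jensen's inequality $\mathbb E_zu_\theta\le0$, that is,

$$\mathbb E_z\log p_\theta(z)\ge\log p^*(z). \tag{11}$$

The cone contains $(1+\delta)\theta$. By (10),

$$\log p^*(z)\ge-r_t+(1+\delta)\log p_\theta(z)+\delta t\,h(\theta)-\sigma^2\delta^2t .$$

Averaging, using (11), and minimizing over $\delta$ gives $\mathbb E_zh(\theta)\le S(z)+\varepsilon_t$.

Next, draw $\theta$ and $\theta'$ independently from the posterior, and put $A=\sum_i\sqrt{q_\theta(i)q_{\theta'}(i)}$. The cone contains $(\theta+\theta')/2$, so

$$\log p^*(z)\ge-r_t+\tfrac12\log p_\theta(z)+\tfrac12\log p_{\theta'}(z)-t\log A .$$

By (11), $\mathbb E_z[-\log A]\le r_t/t$. Let $\bar q=\mathbb E_zq_\theta$, so that $H^*(z)=H(\bar q)$. Convexity of the squared Hellinger distance gives

$$\mathbb E_z\big\|\sqrt{q_\theta}-\sqrt{\bar q}\big\|_2^2\le2\,\mathbb E_z[1-A]\le2r_t/t .$$

The function $x\mapsto-\sum_ix_i^2\log x_i^2$ is continuously differentiable, so it has a Lipschitz constant $L$ on the unit ball of $\mathbb R^V$. Hence $H(\bar q)\le\mathbb E_zh(\theta)+L\sqrt{2r_t/t}$. Since $\varepsilon_t\ge2\sigma\sqrt{r_t/t}$, the lemma follows. ∎

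### A.2 The characterization

Identify a chain with its stationary law on $V^{\ell+1}$. The chains with positive transition probabilities then form the relative interior $\mathcal P$ of a polytope. The maps between this law and the transition probabilities $\theta(v\mid s)$ are smooth. Let $\Theta\subset\mathcal P$ be the support of $\pi$, which is compact. Define

$$\mathrm{ce}(m,\theta)=-\sum_{s\in V^\ell,\,v\in V}m(sv)\log\theta(v\mid s),\qquad h(m)=\mathrm{ce}(m,m),\qquad d(m\|\theta)=\mathrm{ce}(m,\theta)-h(m).$$

The function $\mathrm{ce}$ is linear in $m$. We use three standard facts. Their constants are uniform when the chains range over a compact subset of $\mathcal P$ and $\beta$ ranges over a compact subset of $(0,\infty)$.

*Additive functionals.* For a function $\phi$ on $V^{\ell+1}$, the sum of $\phi$ over $j$ steps of a chain $m$, from any initial state, equals $j\sum_xm(x)\phi(x)$ plus a mean-zero martingale plus a remainder. The martingale increments and the remainder are $O(\|\phi\|_\infty)$. This follows by solving the Poisson equation.

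*Tempering.* Let $s'$ denote the last $\ell$ tokens of $sv$. The matrix with entries $\theta(v\mid s)^\beta$ at $(s,s')$ is primitive. Let $e^{\Psi_\theta(\beta)}$ and $f$ be its Perron eigenvalue and right eigenvector, and define

$$\theta^\beta(v\mid s)=\theta(v\mid s)^\beta\,e^{-\Psi_\theta(\beta)}f(s')/f(s).$$

The eigenvalue is simple, so $\Psi_\theta(\beta)$ and $\theta^\beta$ are smooth in $(\theta,\beta)$. Also $(\theta^\beta)^{\beta'}=\theta^{\beta\beta'}$. The factors $f$ telescope, which gives, for $y\in V^t$ and $m\in\mathcal P$,

$$\log p_{\theta^\beta}(y)=\beta\log p_\theta(y)-t\Psi_\theta(\beta)+O(1),\qquad\mathrm{ce}(m,\theta^\beta)=\beta\,\mathrm{ce}(m,\theta)+\Psi_\theta(\beta). \tag{12}$$

We have $\Psi_\theta(1)=0$. Since $\mathrm{ce}(\theta,\theta^\beta)$ is minimized at $\beta=1$, we also have $\Psi_\theta'(1)=-h(\theta)$.

*The mixture dominates its support.* By compactness, the balls of a fixed radius $\zeta$ centered in $\Theta$ have prior mass bounded away from zero. Within such a ball, $\log p_\theta(y)$ varies by $O(\zeta t+1)$. Letting $\zeta\to0$ slowly gives, uniformly over $y\in V^t$,

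$$p^*(y)\ge e^{-o(t)}\max_{\theta\in\Theta}p_\theta(y). \tag{13}$$

**Lemma A.3.** *If $\Theta$ is not closed under heating, there are $m\in\mathcal P$ and a minimizer $\rho$ of $\mathrm{ce}(m,\cdot)$ over $\Theta$ such that $\mathrm{ce}(m,\rho)>h(\rho)$.*

*Proof of Theorem 4.3.* **(1) implies (2).** Condition (S1) follows from the additive functional fact with $\phi(sv)=-\log\theta(v\mid s)$. Exponentiating the first part of (12) and summing over $y$ gives

$$\log\sum_yp_\theta(y)^\beta=t\Psi_\theta(\beta)+O(1).$$

Taylor's theorem for $\Psi_\theta$ at $1$ now gives (S2). The same formula shows that the normalized power in (H) is within a constant factor of $p_{\theta^{1-\delta}}(y)$. Since $\theta^{1-\delta}\in\Theta$, inequality (13) gives (H). So Theorem 4.1 applies.

**(2) implies (3).** Suppose that $R_t\ge ct$ for some $c>0$ and all large $t$. Fix $k$, and let $W_T=\sum_tw_t$, which tends to infinity. The chain rule gives $R_n=0$ and $R_{t+k}-R_t\le kJ_t$. Summation by parts yields

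$$\sum_tw_tJ_t\ge\sum_t\frac{R_{t+k}-R_t}{t+k}=\frac{R_T}T+\sum_tw_t\frac{R_t}t\ge(c-o(1))W_T .$$

Divide (3) by $W_T$. Since $H_T^*\le\log|V|$ and $\eta/W_T\to C/k$, we obtain $c\le\limsup_t\mathcal E_t+C/k$. This holds for every $k$, so the model is not self-calibrated.

**(3) implies (1).** Suppose that (1) fails, and take $m$ and $\rho$ from Lemma A.3. For $0<\alpha<1$, let $\bar m=(1-\alpha)\rho+\alpha m$. The chain $\rho$ minimizes $\mathrm{ce}(m,\cdot)$ over $\Theta$ and uniquely minimizes $\mathrm{ce}(\rho,\cdot)$. So it uniquely minimizes $\mathrm{ce}(\bar m,\cdot)$ over $\Theta$.

For $x\in\mathcal P$, define the overconfidence of $x$ against $\rho$:

$$F(x)=\mathrm{ce}(\rho,x)-h(x)=d(\rho\|x)+d(x\|\rho)-\big[\mathrm{ce}(x,\rho)-h(\rho)\big].$$

Then $F(\bar m)=O(\alpha^2)-\alpha[\mathrm{ce}(m,\rho)-h(\rho)]$. Fix $\alpha$ so small that $F(\bar m)<0$.

As $x$ approaches the boundary of $\mathcal P$, its smallest transition probability tends to zero, so $F(x)\to\infty$. Any line through $\bar m$ in the affine hull of $\mathcal P$ therefore contains a zero of $F$ on each side of $\bar m$. We obtain distinct $m^+,m^-\in\mathcal P$ and $0<\lambda<1$ with

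$$F(m^+)=F(m^-)=0,\qquad\bar m=\lambda m^++(1-\lambda)m^- .$$

Define $\hat p$ to be uniform on the first $\ell$ positions and then to proceed in rounds. In round $j$ it uses the transitions of $m^+$ for $\lceil\lambda j\rceil$ positions, and then those of $m^-$ for $\lceil(1-\lambda)j\rceil$ positions.

By time $t$ there are $O(\sqrt t)$ segments, each of length $O(\sqrt t)$. The additive functional fact and the martingale strong law show that the empirical $(\ell+1)$-gram law of $Z_t$ tends to $\bar m$ almost surely. Hence $-\frac1t\log p_\theta(Z_t)\to\mathrm{ce}(\bar m,\theta)$ uniformly on $\Theta$. By (13), $S(Z_t)\to\mathrm{ce}(\bar m,\rho)$. Since the minimizer $\rho$ is unique, the posterior mass outside any neighborhood of $\rho$ tends to zero.

Fix $k$. Almost surely, the distance between $P_{Z_t}$ and the $k$-step law of $\rho$ from the current state tends to zero. For large $t$, the next $k$ positions contain at most one switch. If $k^\pm$ of them use $m^\pm$, the additive functional fact gives

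$$k\,\mathcal E(Z_t)=k^+F(m^+)+k^-F(m^-)+O(1)+o(1),$$

where the $O(1)$ does not depend on $k$. The function $\mathcal E$ is bounded, so $\limsup_t\mathbb E|\mathcal E(Z_t)|=O(1/k)$. Thus $\hat p$ is self-calibrated.

Finally, by bounded convergence,

$$\frac{R_t}t\to\mathrm{ce}(\bar m,\rho)-\lambda h(m^+)-(1-\lambda)h(m^-)=\lambda\,d(m^+\|\rho)+(1-\lambda)\,d(m^-\|\rho).$$

This is positive because $m^+\ne m^-$. So $\hat p$ is persistently wrong, and (3) fails. ∎

*Proof of Lemma A.3.* Suppose that no such $m$ and $\rho$ exist. Write $\Phi_u\theta=\theta^{\exp(-u)}$, which is a smooth flow on $\mathcal P$. Fix $\theta\in\Theta$ and $u_0>0$. We show that the continuous function

$$\varphi(u)=\min_{\rho\in\Theta}d(\Phi_u\theta\,\|\,\rho)$$

vanishes on $[0,u_0]$. We work in a compact convex subset of $\mathcal P$ that contains $\Theta$ and this part of the orbit of $\theta$.

Define

$$G(m,\rho)=\frac{d}{ds}\Big|_{s=0}d(\Phi_sm\,\|\,\Phi_s\rho).$$

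For each $s$, the function $m\mapsto d(\Phi_sm\|\Phi_s\rho)$ and its gradient vanish at $m=\rho$. The same is therefore true of the smooth function $G(\cdot,\rho)$. Taylor's theorem gives $|G(m,\rho)|=O(\|m-\rho\|^2)$. Pinsker's inequality, applied in each state, gives $\|m-\rho\|^2=O(d(m\|\rho))$ on our compact set. Hence $|G(m,\rho)|\le K\,d(m\|\rho)$ for some $K$.

By (12), $\frac d{ds}\big|_{s=0}d(m\|\Phi_s\rho)=h(\rho)-\mathrm{ce}(m,\rho)$. The chain rule then gives

$$\frac d{ds}\Big|_{s=0}d(\Phi_sm\,\|\,\rho)=G(m,\rho)+\mathrm{ce}(m,\rho)-h(\rho).$$

Take $m=\Phi_u\theta$, and let $\rho$ attain the minimum in $\varphi(u)$. By assumption $\mathrm{ce}(m,\rho)\le h(\rho)$, so this derivative is at most $K\varphi(u)$. Moreover $\varphi(u+s)\le d(\Phi_sm\|\rho)$, with equality at $s=0$. So the upper right derivative of $\varphi$ is at most $K\varphi$.

Since $\varphi(0)=0$, Gronwall's inequality gives $\varphi=0$ on $[0,u_0]$. Thus $\Phi_u\theta\in\Theta$ for every $u\ge0$, and $\Theta$ is closed under heating. ∎

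### A.3 Teacher forcing

Let $z_{t+1}$ be the token that follows $Z_t$. For $t<n$, let $Z_t$ denote the prefix of the prompt of length $t$. Put $g_t=g(Z_t)$ and $\psi_t(\beta)=\log\sum_ve^{\beta g_t(v)}$. The log-likelihood of $\beta$ is

$$\Lambda_t(\beta)=\sum_{s=0}^{t-1}\big[\beta g_s(z_{s+1})-\psi_s(\beta)\big].$$

Let $\hat\beta_t$ be its maximizer on $[0,1]$. Let $\mathbb E_t$ denote posterior expectation, and put $\mu_t=\mathbb E_t\beta>0$, so that $U_t=\mu_t^2+\nu_t$. Finally, let

$$\xi_t=-\log p^*(z_{t+1}\mid Z_t)-H^*(Z_t).$$

All probabilities $p_\beta(v\mid z)$ and $p^*(v\mid z)$ are at least $e^{-B}/|V|$, so $\xi_t$ is bounded. During generation, (2) gives

$$\mathbb E[\xi_t\mid Z_t]=J(Z_t)-\mathcal E(Z_t). \tag{14}$$

The next two lemmas hold for every string and every $t\ge1$, with uniform constants.

**Lemma A.4.** *For $j=1,2,3$, we have $\mathbb E_t|\beta-\hat\beta_t|^j\le Kt^{-j/2}$, and hence $\mathbb E_t|\beta-\mu_t|^j\le2^jKt^{-j/2}$. If $0<\hat\beta_t<1$, then $\nu_t\ge c/t$.*

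**Lemma A.5.** *For every token $v$,*

$$\log p^*(v\mid Z_t)=\mu_tg_t(v)-\psi_t(\mu_t)+O(1/t). \tag{15}$$

*Moreover,*

$$\xi_t=-\mu_t\big[g_t(z_{t+1})-\psi_t'(\mu_t)\big]+O(1/t), \tag{16}$$

$$U_{t+1}-U_t=-2\nu_t\xi_t+O(t^{-3/2}). \tag{17}$$

*Proof of Theorem 5.1.* (a) Let

$$M_T=2\sum_{t=n}^{T-1}\nu_t\big(\xi_t-\mathbb E[\xi_t\mid Z_t]\big).$$

This is a martingale whose increments are $O(1/t)$, by Lemma A.4. By (14) and (17),

$$U_T-U_n+2\sum_{t=n}^{T-1}\nu_t\big(J(Z_t)-\mathcal E(Z_t)\big)=-M_T+\sum_{t=n}^{T-1}O(t^{-3/2}). \tag{18}$$

The last sum is $O(n^{-1/2})$. Since $\sum_{t\ge n}t^{-2}\le2/n$, the maximal Azuma inequality gives $\sup_T|M_T|\le K\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.

(b) The martingale is bounded in $L^2$, so the right side of (18) converges almost surely. The sum on the left is nondecreasing, and $U_T\ge0$. Hence $U_T$ converges. By Lemma A.4, $\sqrt{U_t}$, $\mu_t$ and $\hat\beta_t$ have a common limit $\beta_\infty$.

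Suppose that $\beta_\infty>0$. For large $t$ we have $\hat\beta_t>0$, and so $\Lambda_t'(\hat\beta_t)\ge0$. Every $\psi_s'$ is $B^2$-Lipschitz. Using (16), and then (14) with the martingale strong law, we obtain almost surely on this event

$$\begin{aligned}
0\le\frac{\Lambda_t'(\hat\beta_t)}t&=\frac1t\sum_{s=n}^{t-1}\big[g_s(z_{s+1})-\psi_s'(\mu_s)\big]+o(1)\\
&=-\frac1{\beta_\infty t}\sum_{s=n}^{t-1}\big(J(Z_s)-\mathcal E(Z_s)\big)+o(1).
\end{aligned}$$

Since $\mathcal E\le0\le J$, the averages of $J(Z_s)$ tend to zero.

For the case $\beta_\infty=0$, recall a consequence of Hoeffding's lemma: if the difference of two logit vectors has range at most $R$, then the KL divergence between their softmaxes is at most $R^2/8$. By (2) and concavity of entropy,

$$\log|V|-\hat H(Z_t)\le\log|V|-H^*(Z_t)\le\mathbb E_t\,\mathrm{KL}\big(p_\beta(\cdot\mid Z_t)\,\|\,\mathrm{uniform}\big)\le\frac{B^2U_t}8. \tag{19}$$

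The right side tends to zero. ∎

*Proof of Theorem 5.2.* (a) Every context has positive probability. So a model is an optimum exactly when, for every $z$, its logits minimize $\mathrm{CE}(P_z,\mathrm{softmax}(e))$ over $e\in\mathcal K_z$. Because $P_z$ has full support, this function is coercive modulo constants, and the minimum is attained.

If $e$ is a minimizer, the derivative along the ray $s\mapsto se$ vanishes at $s=1$. This says that $\sum_v\big(Q_z(v)-P_z(v)\big)e(v)=0$. Since $\log Q_z$ differs from $e$ by a constant, $\mathcal E(z)=0$.

By (15), some vector of $\mathcal K_z$ is within $\gamma'+K/t$ of $\log P_z$ in $\ell_\infty$. Hoeffding's lemma and optimality give the bound on $\mathrm{KL}(P_z\|Q_z)$.

(b) Write $z=Z_t$. The vector $\log Q_z$ lies in $\mathcal K_z$, and $\mu_tg_t$ has distance at least $\mu_t\gamma$ from $\mathcal K_z$. By (15), there is a token $v$ for which $x=\log\big(P_z(v)/Q_z(v)\big)$ satisfies $|x|\ge\mu_t\gamma-K/t$.

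Every term of $J(z)=\sum_v(P_z(v)-Q_z(v))\log\frac{P_z(v)}{Q_z(v)}$ is nonnegative. Keeping only this token,

$$J(z)\ge P_z(v)\,x\,(1-e^{-x})\ge\frac{e^{-B}}{|V|}\cdot\frac{x^2}{1+|x|}.$$

The last fraction increases with $|x|$, and $\mu_t\gamma\le B$. Since $U_t=\mu_t^2+O(1/t)$, we conclude that

$$J(Z_t)\ge c\gamma^2U_t-K/t. \tag{20}$$

On the event $\beta_\infty>0$, the proof of Theorem 5.1(b) shows that the averages of $J(Z_t)$ tend to zero, which contradicts (20). So $\beta_\infty=0$ almost surely. In particular, $\hat\beta_t=1$ only finitely often.

We claim that, with $a=c\gamma^2$ and $c$ small enough that $a\le\frac14$,

$$\mathbb E[U_{t+1}\mid Z_t]\le\Big(1-\frac at\Big)U_t+Kt^{-3/2}+\mathbf 1\{\hat\beta_t=1\}. \tag{21}$$

By (14) and (17), the left side is at most $U_t-2\nu_tJ(Z_t)+Kt^{-3/2}$. If $0<\hat\beta_t<1$, the claim follows from $\nu_t\ge c/t$ and (20). If $\hat\beta_t=0$, it follows from $J\ge0$ and the bound $U_t\le K/t$ in Lemma A.4. If $\hat\beta_t=1$, the indicator covers $aU_t/t$.

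The theorem of Robbins & Siegmund (1971) states that if $W_t,e_t\ge0$ are adapted and $\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t+e_t$, then $W_t$ has a finite limit almost surely on the event $\sum_te_t<\infty$. Since $(t+1)^a(1-a/t)\le t^a$, inequality (21) gives this hypothesis for

$$W_t=t^aU_t,\qquad e_t=(t+1)^a\big(Kt^{-3/2}+\mathbf 1\{\hat\beta_t=1\}\big).$$

The $e_t$ are almost surely summable. Thus $U_t=O(t^{-a})$ almost surely, and (19) completes the proof. ∎

*Proof of Lemma A.4.* We have $\psi_s''(\beta)=\mathrm{Var}_{p_\beta}(g_s)\in[\kappa,B^2]$, where $\kappa=e^{-B}b^2/(2|V|)$. Hence $-B^2t\le\Lambda_t''\le-\kappa t$.

Put $x=|\beta-\hat\beta_t|$. On each side of $\hat\beta_t$, the likelihood, extended by zero outside $[0,1]$, equals $e^{-\kappa tx^2/2}$ times a nonincreasing function of $x$. Under a uniform prior, $x$ is therefore stochastically dominated by the absolute value of a centered normal variable with variance $1/(\kappa t)$. The actual prior changes the posterior density by at most a constant factor. This proves the moment bounds.

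If $\hat\beta_t$ is interior, then $\Lambda_t(\beta)\ge\Lambda_t(\hat\beta_t)-B^2tx^2/2$. The posterior density is then at most $K\sqrt t$ everywhere. A distribution with density at most $L$ has variance at least $1/(12L^2)$, which gives $\nu_t\ge c/t$. ∎

*Proof of Lemma A.5.* Suppress the context $Z_t$, and put $\tilde g(v)=g_t(v)-\psi_t'(\mu_t)$. By Taylor's theorem,

$$\frac{p_\beta(v)}{p_{\mu_t}(v)}=1+(\beta-\mu_t)\,\tilde g(v)+O\big((\beta-\mu_t)^2\big). \tag{22}$$

Averaging over the posterior gives $p^*(v)=p_{\mu_t}(v)(1+O(1/t))$. Both probabilities are bounded below, so (15) holds and $H^*(Z_t)=H(p_{\mu_t})+O(1/t)$. Since $\log p_{\mu_t}(v)+H(p_{\mu_t})=\mu_t\tilde g(v)$, we obtain (16).

With $v=z_{t+1}$, Bayes' rule gives

$$U_{t+1}-U_t=\frac{p_{\mu_t}(v)}{p^*(v)}\;\mathbb E_t\Big[(\beta^2-U_t)\frac{p_\beta(v)}{p_{\mu_t}(v)}\Big].$$

Here $\beta^2-U_t=2\mu_t(\beta-\mu_t)+(\beta-\mu_t)^2-\nu_t$ has posterior mean zero. By (22) and Lemma A.4, the expectation equals $2\nu_t\mu_t\tilde g(v)+O(t^{-3/2})$. The prefactor is $1+O(1/t)$, and $\nu_t=O(1/t)$. Substituting (16) gives (17). ∎
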